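\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\offdiag}{offdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\adj}{adj}
\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bq}{{\bm q}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bb}{{\bm b}}
\newcommand{\by}{{\bm y}}
\newcommand{\bpi}{{\bm \pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Component-wise error growth in Cyclic Reduction for the square root of an M-matrix}
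\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accumulation of rounding errors is analyzed for the triplet version of Cyclic Reduction, which Bini, Iannazzo, Meini and Meng introduced to compute the square root of an $n\times n$ M-matrix. Barring underflow and overflow, the component-wise error after $\ell$ steps is shown to be $O(\ell\varphi(n)\eps)$ as long as this quantity is small. Here $\eps$ is the machine precision, and $\varphi(n)$ has order $n^3$ or $n^2\log n$ according to the summation method. The previous estimate had order $2^\ell\varphi(n)\eps$.

Examples are then constructed in binary arithmetic with rounding to nearest, unbounded exponents and a specified order of operations. They show that the error does depend on the condition number $\kappa$. For a family of $2\times2$ matrices, the error in the computed triplet grows like $\eps\log\kappa$, up to a level independent of $\eps$. If $n$ is large, the precision is at least $6n\log_2n$ bits, and $\log\kappa$ lies between suitable multiples of $n\log(1/\eps)$ and $1/(\varphi(n)\eps)$, then an entry of the square root can have relative error of order $\varphi(n)\eps\log\kappa$ or more, wherever the iteration is stopped. In this range the upper and lower bounds agree up to an absolute constant.
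\end{abstract}

\section{Introduction}\label{sec:intro}

A real square matrix $A$ is an M-matrix when its off-diagonal entries are nonpositive and its eigenvalues have nonnegative real part. Such a matrix is often known through a \emph{triplet representation} $(P,\bu,\bv)$, where $-P$ is the off-diagonal part of $A$, $\bu>0$ and $\bv=A\bu\ge0$. From these data the GTH algorithm solves a linear system with nonnegative right-hand side without subtractions. Every component of the solution has relative error $O(n^3\eps)$, where $n$ is the size of $A$ and $\eps$ is the machine precision, whatever the condition number \cite{axy,gth,oc}.

Bini, Iannazzo, Meini and Meng \cite{bimm} carried this approach over to the principal square root $A^{1/2}$, by writing the Cyclic Reduction (CR) iteration of \cite{meini} in terms of triplets. They describe the resulting algorithm as component-wise stable regardless of singularity and conditioning. Their analysis concerns one step, whose error has order $\varphi(n)\eps$, with $\varphi(n)$ of order $n^3$ for recursive summation and $n^2\log n$ for binary tree summation. For $\ell$ steps they infer from the work of Nguyen and Poloni \cite{np} an estimate of order
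\begin{equation}\label{eq:old}
2^\ell\varphi(n)\eps,
\end{equation}
and they report that no such growth appears in their experiments \cite[Sec.~5]{bimm}.

This gap matters in the very cases for which the algorithm was designed. For a singular matrix CR gains one bit per step, so \eqref{eq:old} exceeds $1$ by the time the iteration has converged. The algorithm has since been included in a toolbox \cite{toolbox}, and it is pointed out in \cite[Sec.~6]{bimm2} that CR, unlike fixed point iterations, does not correct its own errors. We know of no upper bound better than \eqref{eq:old} for the whole iteration, and of no lower bound.

In this paper we determine how far \eqref{eq:old} can be improved. We work with $t$ binary digits, so that $\eps=2^{-t}$, and with an unbounded exponent range.

We first prove that $2^\ell$ can be replaced by $\ell$, for singular and nonsingular matrices alike (Theorem~\ref{th:upper}). For a nonsingular matrix with condition number $\kappa$, we deduce that $O(\log(nt\kappa))$ steps give every entry of $A^{1/2}$ with relative error
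\begin{equation}\label{eq:new}
O\big(\varphi(n)\,\eps\log(nt\kappa)\big),
\end{equation}
provided this quantity is small (Corollary~\ref{cor:total}).

We then give two lower bounds. They concern the numbers actually produced by rounding to nearest, when the operations are ordered as in Algorithm~\ref{alg:cr} below. The first is an explicit family of $2\times2$ matrices for which the computed triplet has relative error about $0.32\,\eps\log_2\kappa$, up to a term $O(t\eps)$, as long as $\eps\log_2\kappa$ stays below a small constant (Theorem~\ref{th:two}). Hence no bound of the form $C(n)\eps$ holds. The second shows that \eqref{eq:new} is attained in $n$ and $\kappa$ simultaneously, by an entry of the square root, for both summation methods and every stopping rule (Theorem~\ref{th:lower}). It requires that $n$ be large, that $t\ge6n\log_2n$, and that $\log\kappa$ lie between a multiple of $nt$ and a multiple of $1/(\varphi(n)\eps)$.

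The upper bound builds on two known ideas. One is the relation between palindromic CR and the trapezoidal rule, due to Iannazzo and Meini \cite{im}. The other is O'Cinneide's view of the GTH algorithm as a sequence of exact eliminations and perturbations of single rows \cite{oc}. The new point is that the effect of such a perturbation on all later approximations is bounded by an absolute constant times its size, even if the perturbation occurs in the middle of a step.

Examples attaining the error bound of a single sum or inner product are known; see \cite[Ch.~4]{higham} and, for both summation methods, \cite{blas}. Our sums cannot be prescribed directly, since the iteration generates their terms. We have to choose one input for which a fixed fraction of the pivots are rounded almost as badly as possible, in the same direction, at most of the steps.

Section~\ref{sec:prel} fixes the notation, the arithmetic and the algorithm. Section~\ref{sec:prop} studies the sensitivity and the convergence of the exact iteration, and Section~\ref{sec:err} contains the rounding error analysis. The examples are constructed in Sections~\ref{sec:two} and~\ref{sec:big}. Section~\ref{sec:conc} discusses what remains open.

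\section{Preliminaries}\label{sec:prel}

\subsection{M-matrices and triplets}

Inequalities between matrices are component-wise. We write $X_i$ for the $i$th row of a matrix $X$, $\offdiag(X)$ for $X$ with its diagonal set to zero, and $\ones$ for a vector of ones. The condition number is $\kappa(A)=\|A\|_\infty\|A^{-1}\|_\infty$.

Let $E\ge0$ have zero diagonal, and let $\bu>0$, $\bw\ge0$. The matrix $K$ with triplet $(E,\bu,\bw)$ has off-diagonal part $-E$ and diagonal entries
\begin{equation}\label{eq:diag}
K_{ii}=\Big(w_i+\sum_je_{ij}u_j\Big)\Big/u_i .
\end{equation}
It is an M-matrix. It is nonsingular if and only if, in the graph of $E$, every index has access to an index $i$ with $w_i>0$. In that case $K$ and its principal submatrices have positive determinants and nonnegative inverses \cite[Ch.~6]{bp}.

For nonnegative matrices of equal size we set
\[
\dist(X,Y)=\inf\{s\ge0:\ e^{-s}Y\le X\le e^sY\},\qquad
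\Dist(X,Y)=\sum_i\dist(X_i,Y_i).
\]
Both satisfy the triangle inequality. A finite distance implies equal zero patterns, and $\dist(X,Y)\le s$ implies that all relative errors are at most $e^s-1$. The value of $\dist$ between two sums is at most the largest of its values between corresponding terms. Between two products it is at most the sum of its values between corresponding factors.

The next lemma is a form of the perturbation results in \cite{axy2,oc}. We include a short proof.

\begin{lemma}\label{lem:row}
Fix positive vectors $\bu,\by$. Let $[E,B]\ge0$, where $E$ is square with zero diagonal, and suppose that the matrix $K$ with triplet $(E,\bu,B\by)$ is nonsingular. Let $[E',B']$ have the same zero pattern and define $K'$ likewise. Then
\[
\dist(K^{-1}B,K'^{-1}B')\le2\Dist([E,B],[E',B']).
\]
\end{lemma}
\begin{proof}
It suffices to change one row, say row $i$. Let $X=K^{-1}B$. The equations of index $j\ne i$ give $X_j=\alpha_jX_i+Y_j$, where the scalars $\alpha_j\ge0$ and the rows $Y_j\ge0$ do not depend on row $i$ of the data, and $\alpha_ju_i+Y_j\by=u_j$. Substituting in equation $i$ and using \eqref{eq:diag}, we get
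\[
X_i=\frac{u_i}{Y_i\by}\,Y_i,\qquad Y_i:=B_i+\sum_{j\ne i}e_{ij}Y_j .
\]
If row $i$ moves by $s$ in $\dist$, then $Y_i$ moves by at most $s$. So $X_i$, and with it every $X_j$, moves by at most $2s$.
\end{proof}

\subsection{Floating-point arithmetic}

We use binary numbers with $t$ significant digits and unbounded exponent, and set $\eps=2^{-t}$. Each operation is rounded to nearest, with any rule for ties. Thus $\fl(x)=xe^{\eps_1}$ with $|\eps_1|\le\eps$, and the floating-point numbers in $[2^j,2^{j+1}]$ have spacing $2^{j+1}\eps$.

If $x\ge0$ is a floating-point number and $y\ge0$, then $x\le\fl(x+y)\le x+2y$. We say that $y$ is \emph{absorbed} if $\fl(x+y)=x$. This happens if $y\le\eps x/2$, and also if $x$ is a power of $2$ and $y<\eps x$.

Sums written with $\sum$, and the sums in matrix products, are evaluated in one of two ways, zero terms included. \emph{Recursive summation} proceeds from left to right. \emph{Binary tree summation}, as in \cite[Sec.~5]{bimm}, splits $r$ terms into the first $\lceil r/2\rceil$ and the rest, treats both groups in the same way, and adds the results. A term takes part in at most $\sigma(r)$ additions, where $\sigma(r)=r-1$ in the first case and $\sigma(r)=\lceil\log_2r\rceil$ in the second. We put
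\[
\sigma=\sigma(n),\qquad \varphi=\varphi(n)=n^2(\sigma+3),
\]
and always assume that $(\sigma+4)\eps\le1/3$. All constants implied by $O(\cdot)$ are absolute.

\subsection{Cyclic Reduction in terms of triplets}

Let $A\ne0$ have triplet $(P,\bu,\bv)$. Scaling by a power of $4$ causes no rounding error, so we may make the following assumption. It corresponds to a value $3\le\gamma<12$ of the scaling parameter in \cite[Alg.~2]{bimm}, whose default is $4$.

\begin{assumption}\label{ass}
The diagonal of $A$ satisfies $1/12<\max_ia_{ii}\le1/3$.
\end{assumption}

With $V_k=-2W_k$ in the notation of \cite{bimm}, the CR iteration is
\begin{equation}\label{eq:cr}
\begin{aligned}
V_{k+1}&=\tfrac12V_kZ_k^{-1}V_k,& V_0&=2(I-A),\\
Z_{k+1}&=Z_k-V_{k+1},& Z_0&=2(I+A),
\end{aligned}
\end{equation}
and $Z_k$ tends to $4A^{1/2}$ \cite{bimm,meini}.

We need to run the iteration from perturbed data, for which $Z$ and $V$ need not commute. Fix $\bu$ and let $\bar\bu=[\bu^\top,1]^\top$. A \emph{state} is a nonnegative $n\times(2n+1)$ matrix $S=[N,V,\bp]$ such that $N$ has zero diagonal and $\bw:=\bp+V\bu>0$. Let $Z(S)$ be the matrix with triplet $(N,\bu,\bw)$, and set
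\[
X(S)=Z(S)^{-1}[V,\bp],\qquad
\Omega(S)=[N,\ \bw,\ N+\offdiag(V),\ \bp].
\]
Then $X(S)\ge0$ and $X(S)\bar\bu=\bu$. The array $\Omega(S)$ collects the triplets of $Z(S)$ and $Z(S)-V$.

Given a second state $R$ with $X(R)=[G,\bg]$, define
\[
\F(S,R)=\big[N+\tfrac12\offdiag(VG),\ \tfrac12VG,\ \bp+V\bg\big],\qquad \F(S)=\F(S,S).
\]
Since $G\bu+\bg=\bu$, the vector $\bw$ of $\F(S,R)$ is $\bw-\frac12VG\bu\ge\frac12\bw$. Hence $\F(S,R)$ is a state, and its matrix is $Z(S)-\frac12VG$. In particular, the states
\[
S_0=[2P,\ 2(I-A),\ 4\bv],\qquad S_k=\F^k(S_0)
\]
represent \eqref{eq:cr}, as in \cite[Thm.~10]{bimm}.

Algorithm~\ref{alg:cr} implements this recursion with the GTH solver of \cite[Alg.~1]{bimm}. We have fixed the order of the operations, performing the forward substitution together with the elimination, and we leave the number of steps free. The state computed after $k$ steps is denoted by $\wh S_k=[\wh N_k,\wh V_k,\wh\bp_k]$.

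\begin{algorithm}
\footnotesize
\textbf{Input:} a triplet $(P,\bu,\bv)$ of floating-point numbers satisfying Assumption~\ref{ass}, and $\ell\ge0$.

\textbf{Output:} an approximation of $A^{1/2}$ and of its triplet.

Compute $a_{11},\ldots,a_{nn}$ by \eqref{eq:diag}\;
$N=2P$,\quad $V=2P+2\diag(1-a_{ii})$,\quad $\bp=4\bv$\;
\For{$k=0,\ldots,\ell-1$}{
 $E=N$,\quad $B=[V,\bp]$,\quad $\bw=\bp+V\bu$\;
 \For{$h=1,\ldots,n$}{
  $d_h=(w_h+\sum_{j>h}e_{hj}u_j)/u_h$\;
  \For{$i=h+1,\ldots,n$}{
   $f=e_{ih}/d_h$,\quad $e_{ih}\gets0$,\quad $w_i\gets w_i+fw_h$,\quad $B_i\gets B_i+fB_h$\;
   $e_{ij}\gets e_{ij}+fe_{hj}$ for $j>h$, $j\ne i$\;
  }
 }
 \For{$h=n,\ldots,1$}{$X_h=(B_h+\sum_{j>h}e_{hj}X_j)/d_h$\;}
 $[G,\bg]=X$,\quad $\bp\gets\bp+V\bg$,\quad $V\gets\frac12VG$,\quad $N\gets N+\offdiag(V)$\;
}
Return the triplet $(\frac14N,\bu,\frac14(\bp+V\bu))$ and the diagonal given by \eqref{eq:diag}.
\caption{\footnotesize CR for $A^{1/2}$, with the GTH solver written out}\label{alg:cr}
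\end{algorithm}

\section{Properties of the exact iteration}\label{sec:prop}

Define rational functions by $z_0=1$, $y_1(x)=x/2$, $z_k=z_{k-1}-y_k$ and $y_{k+1}=y_k^2/(2z_k)$ for $k\ge1$. The following lemma is the scalar form of the connection with the trapezoidal rule; see \cite{im}.

\begin{lemma}\label{lem:trap}
Let $k\ge1$, $M=2^k$ and $\theta_j=j\pi/M$. If $x=1/\cosh^2\xi$, then $z_k(x)=\tanh\xi\,\coth(M\xi)$ and $y_k(x)=\tanh\xi/\sinh(M\xi)$. Moreover,
\begin{equation}\label{eq:trap}
z_k(x)=\frac1M\sum_{j=0}^{M-1}\frac{1-x}{1-x\cos^2\theta_j},\qquad
z_k(x)-y_k(x)=\frac2M\sum_{\substack{0<j<M\\ j\ \rm odd}}\frac{1-x}{1-x\cos^2\theta_j},
\end{equation}
where the term $j=0$ is the constant $1$.
\end{lemma}
\begin{proof}
The hyperbolic expressions follow by induction. Logarithmic differentiation of
\[
\cosh(2M\xi)-1=2^{M-1}\prod_{j=0}^{M-1}(\cosh2\xi-\cos2\theta_j)
\]
gives $M\coth(M\xi)=\sum_j\sinh\xi\cosh\xi/(\cosh^2\xi-\cos^2\theta_j)$, which is the first identity. The second follows from $z_k-y_k=2z_k-z_{k-1}$.
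\end{proof}

These functions have no poles in the closed unit disk. Comparing the recurrences, we find $Z_k=4z_{k+1}(I-A)$ and $V_k=4y_{k+1}(I-A)$. Thus $Z_k$ and $Z_k-V_k$ are the values at $A$ of the rational functions
\begin{equation}\label{eq:explicit}
4\sqrt a\,\coth\big(2^{k+1}\artanh\sqrt a\big)\quad\hbox{and}\quad 4\sqrt a\,\tanh\big(2^k\artanh\sqrt a\big).
\end{equation}

The central result of this section is a Lipschitz bound that does not depend on the number of steps.

\begin{theorem}\label{th:lip}
For all states $S,S',R,R'$ and all $k\ge0$,
\begin{align}
\dist\big(\Omega(\F^k(\F(S,R))),\,\Omega(\F^k(\F(S',R')))\big)&\le3\Dist(S,S')+2\Dist(R,R'),\label{eq:lip1}\\
\dist\big(\Omega(\F^k(S)),\,\Omega(\F^k(S'))\big)&\le5\Dist(S,S').\label{eq:lip2}
\end{align}
\end{theorem}
\begin{proof}
Write $S=[N,V,\bp]$, $R=[E,U,\bb]$, $Z=Z(S)$, $Y=Z(R)$ and $G=Y^{-1}U$. The matrix $Q=Z^{-1}VG$ is nonnegative and $Q\bu\le\bu$, so its spectrum lies in the closed unit disk.

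The two matrices $Z$ and $V$ of the state $\F(S,R)$ are $Zz_1(Q)$ and $Zy_1(Q)$. By induction, those of $\F^k(\F(S,R))$ are $Zz_{k+1}(Q)$ and $Zy_{k+1}(Q)$. By \eqref{eq:trap}, both triplets in $\Omega$ are therefore averages, with fixed weights, of the triplets of $Z$ and of the matrices
\[
H=Z(I-Q)(I-cQ)^{-1},\qquad c=\cos^2\theta_j\in[0,1).
\]
The triplet of $Z$ moves by at most $\dist(S,S')$. It remains to treat $H$.

Put $s=1-c>0$ and consider the system with $2n$ rows
\[
\mathcal K=\begin{bmatrix}Z&-V\\-cU&Y\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}0&\bp\\ sU&\bb\end{bmatrix},\qquad
\mathcal K\begin{bmatrix}\bu\\ \bu\end{bmatrix}=\mathcal B\bar\bu .
\]
The last $n$ rows of $\mathcal B$ are nonzero, and $[V,\bp]$ has no zero row. Hence $\mathcal K$ is a nonsingular M-matrix. Let $[\Gamma,\bm\gamma]\ge0$ consist of the last $n$ rows of $\mathcal K^{-1}\mathcal B$, so that $\Gamma\bu+\bm\gamma=\bu$. Block elimination gives
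\[
\Gamma=s(Y-cUZ^{-1}V)^{-1}U=sG(I-cQ)^{-1}.
\]
It follows that $Z-V\Gamma=Z-sZQ(I-cQ)^{-1}=H$, and so $H$ has the triplet
\[
\big(N+\offdiag(V\Gamma),\ \bu,\ \bp+V\bm\gamma\big).
\]
Each row of $[-\offdiag(\mathcal K),\mathcal B]$ consists of fixed multiples of the entries of one row of $S$ or of $R$, and each of these rows is used once. By Lemma~\ref{lem:row}, $[\Gamma,\bm\gamma]$ moves by at most $2\Dist(S,S')+2\Dist(R,R')$. The factors $N,V,\bp$ add at most $\dist(S,S')$. This proves \eqref{eq:lip1}.

Inequality \eqref{eq:lip2} is clear for $k=0$. For $k\ge1$ it follows by taking $R=S$ and $R'=S'$.
\end{proof}

\begin{remark}\label{rem:cond}\rm
The array $\Omega$ does not contain $V$ itself, and it could not: the logarithmic derivative of $y_k$ with respect to $\xi$ has order $2^k$. An analysis that tracks the relative error of every intermediate quantity must therefore meet the factor $2^\ell$ in \eqref{eq:old}.

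Letting $k\to\infty$ in \eqref{eq:lip2}, we also see that the problem is well conditioned. Among matrices satisfying Assumption~\ref{ass}, a change of $[P,\bv]$ by $s$ in $\dist$ changes $S_0$ by at most $s$, and the triplet of $A^{1/2}$ by at most $5ns$. The errors found in Section~\ref{sec:ex} are thus caused by the algorithm.
\end{remark}

We also need a component-wise bound on the truncation error.

\begin{lemma}\label{lem:trunc}
Let $A$ be nonsingular, with smallest real eigenvalue $\lambda$, and let $M=2^{\ell+1}$. If $\tau:=16M^2e^{-M\lambda/(2n)}\le1$, then every entry of $\frac14Z_\ell$ and of $\frac14Z_\ell\bu$ approximates the corresponding entry of $A^{1/2}$ and of $A^{1/2}\bu$ with relative error at most $\tau$.
\end{lemma}
\begin{proof}
Let $C=I-A\ge0$. By \eqref{eq:trap}, $\frac14Z_\ell$ is the mean over the $M$ nodes $\theta_j$ of $F(\theta)=A(I-\cos^2\theta\,C)^{-1}$, and $A^{1/2}$ is the mean of $F$ over $[0,\pi]$. We have
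\[
F(\theta)=I-\sum_{k\ge1}\sin^2\theta\cos^{2k-2}\theta\;C^k,\qquad
F(\theta)\bu=\sum_{k\ge0}\cos^{2k}\theta\;C^k\bv .
\]
All the coefficients lie in $[0,1]$. For $k<M$ their discrete and continuous means agree. These means are $\frac1{2k}\binom{2k-2}{k-1}4^{1-k}$ and $\binom{2k}{k}4^{-k}$, and both are at least $1/(4M^2)$. It therefore suffices to show that
\begin{equation}\label{eq:tail}
\sum_{k\ge M}C^k\le4e^{-My}\sum_{k<M}C^k,\qquad y=\frac{\lambda}{2n}.
\end{equation}

The $(i,j)$ entry of $\adj(A)$ is a sum over the simple paths from $i$ to $j$. Each term is the product of the entries of $P$ along the path and of the principal minor of $A$ on the remaining indices. Principal minors of an M-matrix increase with its diagonal, so $\adj(A-yI)\le\adj(A)$. All eigenvalues of $A$ have modulus at least $\lambda$, so $\det(A-yI)\ge(1-\frac1{2n})^n\det A\ge\frac12\det A$. Hence
\[
\sum_{k\ge M}C^k\le(1-y)^M(A-yI)^{-1}\le2e^{-My}A^{-1}=2e^{-My}\sum_{k\ge0}C^k .
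\]
Since $2e^{-My}\le1/2$, this gives \eqref{eq:tail}.
\end{proof}

\section{Error analysis}\label{sec:err}

We first measure how the rounding errors of one step affect all later steps. Combining \eqref{eq:lip2} with a forward error bound for the step would lose a factor $n$. We avoid this loss by applying \eqref{eq:lip1} to each row operation.

\begin{lemma}\label{lem:step}
Let one step of Algorithm~\ref{alg:cr}, started from a state $S$ of floating-point numbers, produce the solution $\wh X$ and the array $S^+$. Then $S^+$ is a state,
\begin{equation}\label{eq:local}
\dist(\wh X,X(S))\le6\varphi\eps,\qquad \dist(S^+,\F(S))\le6\varphi\eps,
\end{equation}
and, for every $k\ge0$,
\begin{equation}\label{eq:prop}
\dist\big(\Omega(\F^k(S^+)),\,\Omega(\F^{k+1}(S))\big)\le22\varphi\eps .
\end{equation}
\end{lemma}
\begin{proof}
In this proof $E,B,\bw,d_h,f$ denote computed values. Rounding destroys the relation $B\bar\bu=\bw$, so we carry along an auxiliary matrix $B^*$ that satisfies it exactly.

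Initially $B^*$ is obtained by scaling the rows of $[V,\bp]$ so that $B^*\bar\bu=\bw$. Each row moves by at most $(\sigma+2)\eps$. Whenever the algorithm replaces $w_i$ by $(w_i+fw_he^{\eps_1})e^{\eps_2}$, where $\eps_1,\eps_2$ are rounding errors, we replace $B^*_i$ by $(B^*_i+fB^*_he^{\eps_1})e^{\eps_2}$. Then $B^*\bar\bu=\bw$ throughout, and $[E,B^*]$ is a state. Each of the $n-1$ elimination stages increases $\dist(B,B^*)$ by at most $4\eps$, so
\begin{equation}\label{eq:Bstar}
\dist(B,B^*)\le(\sigma+4n-2)\eps .
\end{equation}

Consider the operation of pivot row $h$ on row $i$, and let $K=Z([E,B^*])$ just before it. Adding $e_{ih}/K_{hh}$ times equation $h$ to equation $i$ in $KX=B^*$, in exact arithmetic, gives a state with the same solution $X$. We have $\dist(d_h,K_{hh})\le(\sigma+3)\eps$, and three more roundings follow. So the new $[E,B^*]$ differs from this state only in row $i$, by at most $(\sigma+6)\eps$.

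Let $R$ be the final value of $[E,B^*]$. We have shown that $R$ is reached from $S$ through transformations that preserve $X(\cdot)$ and perturbations whose total size in $\Dist$ is at most
\[
n(\sigma+2)\eps+\tfrac12n(n-1)(\sigma+6)\eps\le\varphi\eps .
\]
Now $\F(S,R)$ depends on $R$ only through $X(R)$. Applying Lemma~\ref{lem:row} and \eqref{eq:lip1} to each perturbation, we obtain
\begin{equation}\label{eq:elim}
\begin{gathered}
\dist(X(R),X(S))\le2\varphi\eps,\\
\dist\big(\Omega(\F^k(\F(S,R))),\,\Omega(\F^{k+1}(S))\big)\le2\varphi\eps .
\end{gathered}
\end{equation}

The matrix $Z(R)$ is upper triangular. Each of the $n$ levels of the back substitution adds at most $(2\sigma+6)\eps$ to the error, half of which comes from the pivot. The last line of the step adds at most $(\sigma+2)\eps$. Together with \eqref{eq:Bstar}, this bounds both $\dist(\wh X,X(R))$ and $\dist(S^+,\F(S,R))$ by
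\[
\big((2n+2)\sigma+10n\big)\eps\le4\varphi\eps/n .
\]
Hence $S^+$ is a state and \eqref{eq:local} holds. Moreover $\Dist(S^+,\F(S,R))\le4\varphi\eps$, so \eqref{eq:lip2} and \eqref{eq:elim} give \eqref{eq:prop}.
\end{proof}

\begin{theorem}\label{th:upper}
Let $A$ be a singular or nonsingular M-matrix with a triplet, satisfying Assumption~\ref{ass}. Algorithm~\ref{alg:cr} does not break down, and for $0\le k\le\ell$
\begin{align}
\dist\big(\Omega(\wh S_\ell),\,\Omega(\F^{\ell-k}(\wh S_k))\big)&\le22(\ell-k)\varphi(n)\eps,\label{eq:restart}\\
\dist\big(\Omega(\wh S_\ell),\,\Omega(S_\ell)\big)&\le22(\ell+1)\varphi(n)\eps.\label{eq:global}
\end{align}
The right-hand side of \eqref{eq:global} also bounds the distance of the returned triplet and diagonal from those of $\frac14Z_\ell$. These statements remain true if the entries of $P$ are real numbers that are rounded on input.
\end{theorem}
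\begin{proof}
By \eqref{eq:prop}, consecutive terms of the sequence $\Omega(\F^{\ell-j}(\wh S_j))$, $j=k,\ldots,\ell$, are at distance at most $22\varphi\eps$. This proves \eqref{eq:restart}.

Allowing for the rounding of $P$, the computed $a_{ii}$ is within $(\sigma+4)\eps$ of the exact one in $\dist$, and both are at most $1/2$. On $[0,1/2]$ the map $a\mapsto1-a$ does not increase $\dist$. Thus $\Dist(\wh S_0,S_0)\le n(\sigma+5)\eps$, and by \eqref{eq:lip2} the initialization contributes at most $9\varphi\eps$. Forming the output contributes at most $(2\sigma+5)\eps\le2\varphi\eps$.
\end{proof}

\begin{corollary}\label{cor:total}
If, in addition, $A$ is nonsingular with condition number $\kappa$, then there is $\ell=O(\log(nt\kappa))$ for which the returned triplet and diagonal are at distance $O(\varphi(n)\eps\log(nt\kappa))$ from those of $A^{1/2}$.
\end{corollary}
\begin{proof}
Let $x=2n/\lambda$. Assumption~\ref{ass} gives $x\le24n\kappa$. In Lemma~\ref{lem:trunc} we have $\tau=16M^2e^{-M/x}\le36x^2e^{-M/(2x)}$, which is at most $\eps$ if $M\ge2x(t+2\ln(6x))$. Take the least such $M=2^{\ell+1}$ and apply Theorem~\ref{th:upper}.
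\end{proof}

To make the lower bounds independent of the stopping rule, we need to know that the computed iteration settles down.

\begin{lemma}\label{lem:stop}
Let $L\ge1$ be an integer and $\ell_*=L+t$. Suppose that $\bv\ge4^{-L}\bu$ and
\begin{equation}\label{eq:small}
22(\ell_*+1)\varphi\eps\le1/100 .
\end{equation}
Then $\wh\bp_k=\wh\bp_{\ell_*}$ for $k\ge\ell_*$, and $\sum_{k\ge\ell_*}\wh V_k\bu\le2^{2-2^t}\wh\bp_{\ell_*}$.
\end{lemma}
\begin{proof}
For a state, let $\theta$ be the least number such that $V\bu\le\theta\bw$. Then $G\bu=Z^{-1}V\bu\le\theta\bu$, and so $\frac12VG\bu\le\frac12\theta^2\bw$. An exact step therefore replaces $\theta$ by at most $\theta^2/(2-\theta^2)$.

For $S_0$ we have $\theta\le1/\cosh(2\xi)$ with $\xi=\artanh2^{-L}$. Hence for $S_{L+1}$ we have $\theta\le1/\cosh(2^{L+2}\xi)<0.04$, that is, $\bp\ge0.96\,\bw$. By \eqref{eq:global}, the state $\wh S_{L+1}$ has $\theta\le1/4$.

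In a computed step with $\theta\le1/4$, the new $V\bu$ is at most $0.51\,\theta^2\bw$ by \eqref{eq:local}, and the new $\bw$ is at least $\bp\ge\frac34\bw$. So $\theta$ is replaced by at most $\theta^2$, and
\[
\wh V_{L+j}\bu\le2^{1-2^j}\,\wh\bp_{L+j},\qquad j\ge1 .
\]
By \eqref{eq:local} the computed $\bg$ is at most $1.01\,\bu$. Since \eqref{eq:small} forces $t\ge10$, the increment of $\bp$ is absorbed for $j\ge t$. Summing over these $j$ completes the proof.
\end{proof}

\section{Examples attaining the bound}\label{sec:ex}

In both examples $\bu=\ones$, and the smallest eigenvalue has order $4^{-L}$, where $L\ge3t$ satisfies \eqref{eq:small}. We set
\[
k_*=L-t,\qquad\ell_*=L+t .
\]
By Theorem~\ref{th:upper},
\begin{equation}\label{eq:rough}
\dist\big(\Omega(\wh S_k),\Omega(S_k)\big)\le0.01,\qquad 0\le k\le\ell_* .
\end{equation}
After an initial phase and until step $k_*$, the iteration essentially halves $V$ and doubles $\bp$. Scaling by $2$ does not affect rounding, so the same errors can recur at every step.

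\subsection{A $2\times2$ example}\label{sec:two}

\begin{theorem}\label{th:two}
Let $L$ be an integer with $3t\le L\le10^{-5}/\eps$, and let $A$ have the triplet
\[
P=\frac14\begin{bmatrix}0&1\\ \beta&0\end{bmatrix},\quad \bu=\ones,\quad \bv=\eta\ones,\qquad
\beta=\frac34\eps,\quad \eta=\frac{25}{16}\,4^{-L}.
\]
Then $\log_2\kappa(A)=2L+O(1)$ and $A^{1/2}\bu=\sqrt\eta\,\ones$. For every $\ell\ge L+t$, the value that Algorithm~\ref{alg:cr} returns for the second component of $A^{1/2}\bu$ is
\[
\sqrt\eta\,\Big(\sqrt{1+\tfrac{32}{25}L\eps}+O(t\eps)\Big).
\]
\end{theorem}
\begin{proof}
The first two claims follow from $A\ones=\eta\ones$. Here $\varphi=16$, so \eqref{eq:small} holds, and $\eps<10^{-6}$.

In any function of $A$ the two row sums are equal, and the $(2,1)$ entry is $\beta$ times the $(1,2)$ entry. Let $k\le k_*$ and $\alpha=2^{1-k}$. By \eqref{eq:explicit}, the exact state has $w_i=\alpha(1+O(\eps^2))$ and $p_i\le4\eps^2w_i$. From now on $N,V,\bp$ and $\bw=\bp+V\ones$ refer to $\wh S_k$. Writing $e^{\pm s}$ for a factor in $[e^{-s},e^s]$, we get from \eqref{eq:rough}
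\begin{equation}\label{eq:facts}
\frac{N_{21}}{N_{12}}=\beta e^{\pm0.02},\qquad \frac{p_1}{p_2}=e^{\pm0.02},\qquad w_i=\alpha e^{\pm0.011},\qquad p_i\le5\eps^2\alpha .
\end{equation}
Also $N_{12}\ge1/2$, since $N$ never decreases.

\emph{The matrix $V$.} We prove by induction on $k\le k_*$ that
\begin{equation}\label{eq:ind}
V_{22}=\alpha,\qquad \dist(V_{21},\beta V_{12})\le0.02+13k\varphi\eps\le0.03 .
\end{equation}
This holds for $k=0$, because $\fl(1-3\eps/16)=1$.

Assume \eqref{eq:ind}. The multiplier $f=\fl(N_{21}/d_1)$ is at most $1.03\beta$, and $G_{12}\le1.01$. So the computed values of $V_{21}$, $p_2$, $fw_1$, $fV_{12}$ and $V_{21}G_{12}$ are all below $1.1\beta\alpha<\eps\alpha$. Each of them is absorbed when added to $\alpha$. It follows that $d_2=\alpha$ and $G_{22}=1$, and that the new $V_{22}$ is $\alpha/2$.

An exact step from $\wh S_k$ would make the new $V_{21}$ and $V_{12}$ the same multiple of
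\begin{gather*}
V_{21}(Z_{22}V_{11}+Z_{11}V_{22})+N_{21}V_{11}V_{22}+N_{12}V_{21}^2,\\
V_{12}(Z_{22}V_{11}+Z_{11}V_{22})+N_{12}V_{11}V_{22}+N_{21}V_{12}^2,
\end{gather*}
respectively. Since $Z_{11}\ge N_{12}$, the last term in each line is at most $\eps$ times the first. Without the last terms, the quotient of the two lines lies between $V_{21}/V_{12}$ and $N_{21}/N_{12}$. By \eqref{eq:local}, rounding moves the quotient by at most $12\varphi\eps$. This completes the induction.

If $k\ge t$, the same estimates and $w_1\le2.1\eps$ give $G_{21}\le2\eps$ and $G_{11}\le7\eps$. Thus, for $t<k\le k_*$, we have $V_{11}\le8\eps\alpha$, and so $V_{12}\ge0.98\alpha$ by \eqref{eq:facts}.

\emph{The vector $\bp$.} Write $p_2=\mu_k2^{k+2}4^{-L}$, so that $\mu_0=25/16$. Let $k<k_*$, suppose that $25/16\le\mu_k\le1.57$, and let $\omega=2\eps\,2^{k+2}4^{-L}$ be the spacing of the floating-point numbers at $p_2$. Division and multiplication by $d_2=V_{22}=\alpha$ are exact. Hence the new value of $p_2$ is
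\[
\fl\big(p_2+\fl(\fl(p_2+x)+y)\big),\qquad x=\fl(fp_1),\quad y=\fl(V_{21}g_1).
\]
Up to four roundings, $g_1$ lies between $p_1/w_1$ and $g_2$, so $g_1=(p_2/\alpha)e^{\pm0.032}$. It follows that
\[
x,\,y\le1.1\beta p_2<0.66\,\omega .
\]
Therefore $\mu_{k+1}\in\{\mu_k,\mu_k+2\eps\}$, and the bound on $\mu_k$ persists because $L\eps\le10^{-5}$.

If $k>t$, then $d_1\le(1+6\eps)N_{12}$ and $V_{12}\ge0.98\alpha$, and we also get
\[
x,\,y\ge0.9\beta p_2>0.52\,\omega .
\]
Both inner additions then increase the sum by exactly $\omega$, and $\mu_{k+1}=\mu_k+2\eps$. We conclude that
\begin{equation}\label{eq:mu}
\mu_{k_*}=\tfrac{25}{16}+2L\eps+O(t\eps).
\end{equation}

\emph{The last steps.} An exact step replaces $Z-V$ by $(Z-V)Z^{-1}(Z+V)$, and $Z+V$ by $Z$. It therefore preserves $\det(Z-V)\det(Z+V)$.

Let $S^*=\F^{2t}(\wh S_{k_*})$. By \eqref{eq:restart}, $\Omega(S^*)$ is within $\min\{0.01,O(t\eps)\}$ of $\Omega(\wh S_{\ell_*})$. In both states $\wh S_{k_*}$ and $S^*$ we have $w_i=O(\eps^2)$ and $N_{21}=O(\eps)N_{12}$, and the ratios $p_1/p_2$ and $w_1/w_2$ are bounded. The row sums of $Z-V$ and $Z+V$ are $\bp$ and $2\bw-\bp$. Expanding the determinants, we find for both states
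\[
\det(Z-V)\det(Z+V)=N_{12}^2\,p_2(2w_2-p_2)(1+O(\eps)).
\]
Their entries $N_{12}$ differ by $O(\eps^2)$, because in exact steps the total increase of $N_{12}$ is at most the total decrease of $w_1$. So $p_2(2w_2-p_2)=16\mu_{k_*}4^{-L}(1+O(\eps))$, which holds for $\wh S_{k_*}$, holds for $S^*$ as well.

By Lemma~\ref{lem:stop}, $w_2=p_2(1+O(\eps))$ in $\wh S_{\ell_*}$. Hence in this state
\[
p_2=4\sqrt{\mu_{k_*}}\,2^{-L}(1+O(t\eps)).
\]
By the same lemma, the algorithm returns $p_2/4$ for every $\ell\ge\ell_*$. Now use \eqref{eq:mu}.
\end{proof}

For $L=\lfloor10^{-5}/\eps\rfloor$ the relative error tends to a positive constant as $\eps\to0$. The worst-case error over all $2\times2$ inputs therefore does not tend to zero with the machine precision.

\subsection{An example of large size}\label{sec:big}

The next matrix has two diagonal blocks. In the first, each pivot is rounded down by an amount of order $\sigma\eps$. The eliminations in this block multiply certain row sums of the second block by a factor $1+\Theta(n\sigma\eps)$, and this is repeated for about $L$ steps. The second block is bidiagonal, and the corner entry of its square root amplifies the change by another factor of order $n$.

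Let $c_0<1/2$ and $c$ be small positive absolute constants, which will be chosen at the end, and let $n$ be large in terms of them. We assume that
\begin{equation}\label{eq:range}
t\ge6n\log_2n,\qquad \frac{nt}{c}\le L\le\frac{c}{\varphi(n)\eps}.
\end{equation}
For large $n$ the range of $L$ is nonempty for every such $t$, and \eqref{eq:small} holds if $c$ is small. Set
\[
r=\lfloor c_0n\rfloor,\quad m=n-r,\quad \eta=4^{-L},\quad \delta=2^{-\lfloor t/n\rfloor},\quad \omega=2\eps\delta .
\]
We write $o(1)$ for quantities that tend to zero as $n\to\infty$, uniformly in $t$, $L$ and all indices. Since $t2^{-t/n}$ decreases in the range \eqref{eq:range}, and since $\delta^n\ge\eps$ and $\delta^{-r}\ge2^n$ for large $n$, we have
\begin{equation}\label{eq:delta}
n^4t\delta\le\frac{12\log_2n}{n}=o(1),\qquad (0.6\,\delta)^m\ge\eps .
\end{equation}

\subsubsection{Construction of the matrix}

With either summation method, a sum $\sum_{j=h+1}^nx_j$ is evaluated as
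\begin{equation}\label{eq:spine}
(\cdots((x_{h+1}+y_1)+y_2)+\cdots),
\end{equation}
where $y_1,y_2,\ldots$ are the computed sums over consecutive \emph{groups} of indices. In recursive summation each group is a single index. In binary tree summation no group is longer than the list of all terms preceding it.

For $h<m$ and $h+2\le j\le m+1$, let $\nu_{hj}$ be the number of groups whose first index lies in $\{j,\ldots,m\}$, and put $\nu_h=\nu_{h,h+2}$. Then $\sigma(m-h)\le\nu_h\le\sigma$. As $m\ge n/2$, for large $n$ we get
\begin{equation}\label{eq:nu}
\nu:=\sum_{h<m}\nu_h\ge n\sigma/25 .
\end{equation}

The following lemma prescribes the digits that will be discarded in each pivot. Its proof is the classical nested interval argument for lacunary sequences.

\begin{lemma}\label{lem:T}
There are numbers $T_1=1/4,T_2,\ldots,T_m$ with
\[
\tfrac14(0.6\,\delta)^{j-1}\le T_j\le\tfrac{1.01}{4}(0.6\,\delta)^{j-1},
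\]
such that $2T_j/(\omega T_h)-0.45\,\nu_{hj}$ is within $2\delta$ of an integer whenever $h+2\le j\le m$.
\end{lemma}
\begin{proof}
Suppose that $T_1,\ldots,T_{j-1}$ have been chosen. The interval allowed for $T_j$ has length at least $\eps/400\ge\omega T_1$, by \eqref{eq:delta}. The map $x\mapsto2x/(\omega T_h)$ sends an interval of length $\omega T_h$ onto one of length $2$. Since $T_{h+1}\le\delta T_h$, the former contains a subinterval of length $\omega T_{h+1}$ on which the condition for the pair $(h,j)$ holds. Apply this for $h=1,\ldots,j-2$ in turn, and take $T_j$ in the last interval.
\end{proof}

Put $T_{m+1}=0$ and $\pi_j=T_j-T_{j+1}$, and let $\bpi=(\pi_j)\in\mathbb R^m$. Then
\begin{equation}\label{eq:pi}
\bpi^\top\ones=\tfrac14,\qquad \pi_{j+1}\le0.7\,\delta\,\pi_j,\qquad \pi_j\ge\pi_m\ge\eps/(3\delta).
\end{equation}
Let $J$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere, and define
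\begin{equation}\label{eq:A}
A=\begin{bmatrix}(\frac14+\eta)I-\ones\bpi^\top&0\\[1mm]-4\eta\,\ones\bpi^\top&\eta(3I-J)\end{bmatrix},\qquad
\bv=A\ones=\eta\,[1,\ldots,1,2]^\top .
\end{equation}
The input of the algorithm is the matrix $\wt A$ with triplet $(\fl(P),\ones,\bv)$. Both matrices satisfy Assumption~\ref{ass}. Since $\wt A\ones\ge\eta\ones$ and $\eta$ is an eigenvalue, $\|\wt A^{-1}\|_\infty=1/\eta$, and so $4^{L-1}\le\kappa(\wt A)\le4^L$. We let $S_k$ refer to $A$, as Theorem~\ref{th:upper} permits.

We collect some facts about the iterates. All of them, exact or computed, are block lower triangular with an upper triangular second diagonal block. In the exact iterates, the rows of the lower left block are multiples of $\bpi^\top$, because $\bpi^\top$ is a left eigenvector of the first block of $A$.

Summing the first $m$ columns gives
\[
A\begin{bmatrix}\ones&0\\0&I\end{bmatrix}=\begin{bmatrix}\ones&0\\0&I\end{bmatrix}\eta\Lambda,\qquad
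\Lambda=\begin{bmatrix}1&0\\-\ones&3I-J\end{bmatrix},\qquad\|\Lambda\|_\infty=5 .
\]
Let $k\le k_*$, so that $4^k\eta\le\eps^2$. For complex $|a|\le10\eta$, the functions \eqref{eq:explicit} equal $2^{1-k}(1+O(\eps^2))$ and $2^{k+2}a(1+O(\eps^2))$. By Cauchy's formula, their values at $\eta\Lambda$ are, in the infinity norm,
\[
2^{1-k}(I+O(\eps^2))\quad\hbox{and}\quad\zeta_k(\Lambda+O(\eps^2)),\qquad \zeta_k:=2^{k+2}\eta\le4\eps^22^{-k}.
\]
Thus, up to factors $1+O(\eps^2)$, the state $S_k$ has $\bw=2^{1-k}\ones$ and, for $i>m$,
\begin{equation}\label{eq:sizes}
p_i=\zeta_k\frac{v_i}{\eta},\qquad \sum_{j\le m}(N_{ij}+V_{ij})=\zeta_k,\qquad \sum_{j>i}(N_{ij}+V_{ij})\le\zeta_k .
\end{equation}
By \eqref{eq:rough}, the same holds for $\wh S_k$ up to a further factor $e^{\pm0.01}$.

In the rest of this section $d_h$, $e_{ij}$, $w_i$, $B_i$ and $X_i$ are the values computed in step $k$. The entries of row $h$ are taken when $h$ is the pivot row, unless a stage is specified. For $h<m$ we let $s_h=\sum_{j>h}e_{hj}$, summed exactly. For a fixed $i>m$ and $h\le m$, we let $\rho_h$ be the exact sum $\sum_{j=h}^me_{ij}$ at the beginning of stage $h$.

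For every $k<k_*$ we have
\begin{equation}\label{eq:chainpivot}
d_i=V_{ii},\qquad i>m .
\end{equation}
Indeed, $s_h\le e^{\sigma\eps}d_h$ gives $\rho_{h+1}\le e^{(\sigma+3)\eps}\rho_h$, so $\rho_h=O(\zeta_k)$. As $w_h\le d_h$, each increment $fw_h$ of $w_i$ with $h\le m$ is $O(\zeta_k)$. The multipliers of the later stages vanish. By \eqref{eq:sizes}, everything that is added to $V_{ii}$ in forming $w_i$ and $d_i$ is therefore $O(\eps^2)V_{ii}$, and is absorbed.

\subsubsection{The errors in the pivots}

\begin{lemma}\label{lem:pivot}
Let $2t\le k<k_*$ and $h<m$. Then
\begin{equation}\label{eq:schur}
e_{hj}=\frac{2\pi_j}{T_h}\big(1+O(n^4t\eps)\big),\quad h<j\le m,\qquad\hbox{and}\qquad \frac{s_h}{d_h}\ge e^{0.7\nu_h\eps}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $4\ones\bpi^\top$ is a projector, and the first block of $A$ has only the eigenvalues $\eta$ and $\frac14+\eta$. By \eqref{eq:explicit}, the exact state $S_{2t}$ has $N_{ij}=8\pi_j(1+O(\eps))$ for distinct $i,j\le m$. By \eqref{eq:global}, the computed entries are $8\pi_j(1+O(t\varphi\eps))$.

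For $2t\le k\le k_*$ we have $V_{ij}\le w_i\le3\eps^2$ at the beginning of the step, while $N_{ij}\ge\pi_m\ge\eps/(3\delta)$. The increments of these entries of $N$ are thus absorbed, and the entries keep the values they have in $\wh S_{2t}$.

At the beginning of the step we also have $w_i\le9\delta\eps\,e_{im}$ for $i<m$. A stage of the elimination multiplies the largest of the ratios $w_i/e_{im}$, $i<m$, by at most $e^{4\eps}$. Hence $w_h$ is absorbed in $d_h$, and $d_h$ is the computed value of $\sum_{j>h}e_{hj}$. The leading $m\times m$ block of $E$ is therefore processed as if $\bw$ were zero.

Consider, then, the $m\times m$ matrix $K$ with triplet $(E,\ones,0)$, and the Schur complement of its leading block $K_{11}$ of size $h-1$. The off-diagonal entries in the first row of the complement have moduli
\[
e_{hj}+\sum_{i<h}e_{hi}\,(K_{11}^{-1}E_{12})_{ij},\qquad j>h,
\]
where $E_{12}=(e_{ij})_{i<h\le j}$. By Lemma~\ref{lem:row}, a perturbation of $E$ of size $s$ in $\Dist$ moves them by at most $3s$. Exact row operations with pivot rows before $h$ do not change them. At the beginning of stage $h$ they equal the current $e_{hj}$.

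As in Lemma~\ref{lem:step}, the roundings in the elimination amount to perturbations of total size at most $\varphi\eps$. The initial $E$ is within $O(nt\varphi\eps)=O(n^4t\eps)$, in $\Dist$, of the matrix with off-diagonal entries $8\pi_j=2\pi_j/T_1$. For that matrix, exact elimination gives the entries $2\pi_j/T_h$ at stage $h$, by induction, since
\[
\frac{2\pi_j}{T_h}\Big(1+\frac{\pi_h}{T_{h+1}}\Big)=\frac{2\pi_j}{T_{h+1}} .
\]
This proves the first part of \eqref{eq:schur}.

Now evaluate $d_h$ as in \eqref{eq:spine}. The first term, all the partial sums and $s_h$ lie in $[1.1\delta,1.25\delta]$, where the spacing of the floating-point numbers is $\omega$. Exactly $\nu_h$ groups have a nonzero sum. Let one of them meet $\{1,\ldots,m\}$ in $\{j,\ldots,j'-1\}$. Its sum is $O(\delta^2)$, because $j\ge h+2$. By \eqref{eq:delta}, both its exact and its computed sum therefore equal
\[
\frac{2(T_j-T_{j'})}{T_h}+O(\delta^2n^4t\eps)=\frac{2(T_j-T_{j'})}{T_h}+o(1)\,\omega .
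\]
We have $\nu_{hj}-\nu_{hj'}=1$. By Lemma~\ref{lem:T}, whose last assertion is trivially true for the index $m+1$, this number is an integer multiple of $\omega$ plus $(0.45+o(1))\omega$.

Each of the $\nu_h$ additions is thus rounded down, and
\[
d_h=s_h-(0.45+o(1))\nu_h\omega\le s_h(1-0.7\nu_h\eps).\qedhere
\]
\end{proof}

\subsubsection{Accumulation of the errors}

For a state with our block structure, define $\bq\in\mathbb R^r$ by
\[
q_i=p_i+\sum_{j\le m}(N_{ij}+V_{ij}),\qquad i>m .
\]
This is the vector of row sums of the second diagonal block of $Z-V$. Denote it by $\bq_k$ for $S_k$ and by $\wh\bq_k$ for $\wh S_k$. By \eqref{eq:sizes}, $\bq_k=2^k\bq_0$ up to factors $1+O(\eps^2)$ for $k\le k_*$. The computed vector grows faster.

\begin{lemma}\label{lem:growth}
For large $n$ and $2t\le k<k_*$, we have $\wh\bq_{k+1}\ge2e^{n\sigma\eps/1000}\,\wh\bq_k$.
\end{lemma}
\begin{proof}
Fix $i>m$. In the state $\wh S_k$ put
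\[
a=\sum_{j\le m}N_{ij},\qquad b=\sum_{j\le m}V_{ij},\qquad p=p_i,\qquad q=p+a+b .
\]
The update of $N$ shows that $a\ge b$, and \eqref{eq:sizes} gives $a+b\ge0.3q$. For a row $x$ of $B$ or $X$, let $\langle x\rangle$ be the exact sum of its first $m$ entries and its last entry. We shall repeatedly use the inequality between weighted arithmetic and geometric means.

\emph{Elimination in row $i$.} By \eqref{eq:rough}, \eqref{eq:pi} and \eqref{eq:schur}, the ratios $e_{i,j+1}/e_{ij}$ for $j<m$ are initially at most $0.8\delta$. The same is true in each pivot row $h$, for $h<j<m$. A stage increases this bound by at most a factor $e^{4\eps}$. Hence at the beginning of stage $h<m$ we have $e_{ih}=(1-O(\delta))\rho_h$. Since $\sigma\delta=o(1)$, Lemma~\ref{lem:pivot} gives
\[
\rho_{h+1}\ge e^{-3\eps}\Big(\rho_h-e_{ih}+e_{ih}\frac{s_h}{d_h}\Big)\ge\rho_h\,e^{(0.7\nu_h-4)\eps}.
\]
As $\rho_1=a$, we obtain $\rho_m\ge a\,e^{(0.7\nu-4n)\eps}$.

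Row $m$ of $E$ vanishes to the right of the diagonal, so $d_m=w_m$. Row $m$ of $B$ vanishes in columns $m+1,\ldots,n$, so \eqref{eq:Bstar} gives $\langle B_m\rangle\ge e^{-O(n\eps)}d_m$. Stage $m$ adds $(\rho_m/d_m)B_m$ to $B_i$, up to three roundings, and initially $\langle B_i\rangle=p+b$. With \eqref{eq:chainpivot} we conclude that
\begin{equation}\label{eq:Xi}
V_{ii}\langle X_i\rangle\ge e^{-\eps}\langle B_i\rangle\ge e^{-O(n\eps)}\big(p+b+a\,e^{0.7\nu\eps}\big).
\end{equation}

\emph{Back substitution in the first block.} We have $\langle X_m\rangle\ge e^{-O(n\eps)}$. For $h<m$, the first term of $\sum_{j>h}e_{hj}X_j$ takes part in at most $\nu_h$ inexact additions, because the groups beyond $m$ vanish. The other terms take part in at most $\sigma$ additions, and their coefficients sum to $O(\delta)s_h$. Therefore
\[
\langle X_h\rangle\ge\frac{s_h}{d_h}\,e^{-(\nu_h+3)\eps}\min_{h<j\le m}\langle X_j\rangle\ge e^{-(0.3\nu_h+3)\eps}\min_{h<j\le m}\langle X_j\rangle .
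\]
By induction,
\begin{equation}\label{eq:Xh}
\langle X_h\rangle\ge e^{-0.3\nu\eps-O(n\eps)},\qquad h\le m .
\end{equation}

\emph{The update.} The new value $q^+$ is at least $e^{-(\sigma+2)\eps}\big(p+a+\sum_jV_{ij}\langle X_j\rangle\big)$. By \eqref{eq:Xi} and \eqref{eq:Xh},
\begin{align*}
q^+&\ge e^{-O(n\eps)}\big(2p+a+b+a\,e^{0.7\nu\eps}+b\,e^{-0.3\nu\eps}\big)\\
&\ge2q\exp\Big(\frac{0.7a-0.3b}{2q}\,\nu\eps-O(n\eps)\Big).
\end{align*}
Here $0.7a-0.3b\ge0.2(a+b)\ge0.06q$. By \eqref{eq:nu}, the exponent is at least $(0.0012\,\sigma-O(1))n\eps$. The claim follows because $\sigma\to\infty$ with $n$.
\end{proof}

It remains to show that this drift reaches the result and is not cancelled by the other rounding errors.

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $n_0$ with the following property, for either summation method. Let $n\ge n_0$, and let the integers $t$ and $L$ satisfy \eqref{eq:range}. Then there is a nonsingular $n\times n$ M-matrix $\wt A$, given by a floating-point triplet with $\bu=\ones$ and satisfying Assumption~\ref{ass}, such that
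\begin{itemize}
\item[(a)] $4^{L-1}\le\kappa(\wt A)\le4^L$;
\item[(b)] for every $\ell\ge0$, Algorithm~\ref{alg:cr} returns a fixed nonzero entry of $\wt A^{1/2}$ with relative error at least $c\,\varphi(n)L\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
We take the matrix constructed above, for which (a) has been proved, and the entry $(m+1,n)$. Apply \eqref{eq:global} at step $2t$, and then Lemma~\ref{lem:growth} for $L-3t$ steps. Since $t\varphi\le2cLn\sigma$, for small $c$ we obtain
\begin{equation}\label{eq:drift}
\wh\bq_{k_*}\ge2^{k_*}e^{\Delta}\bq_0,\qquad \Delta=Ln\sigma\eps/2000 .
\end{equation}

\emph{Reduction to the second block.} Let a prime denote the second diagonal block of a matrix. To a state $S$ with our block structure we associate the state $[N',V',\bq]$ of size $r$, whose matrix is $Z(S)'$. This reduction commutes with $\F$, because $Z$ and $V$ are block triangular.

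We move the drift back to the initial data by defining
\[
R_k=\big[\wh N_k',\ \wh V_k',\ 2^{k-k_*}\wh\bq_{k_*}\big],\qquad 0\le k\le k_* .
\]
Then $R_{k_*}$ is the reduction of $\wh S_{k_*}$. We claim that
\begin{equation}\label{eq:shadow}
\Dist(R_{k+1},\F(R_k))=O(r^2\sigma\eps),\qquad 0\le k<k_* .
\end{equation}

By \eqref{eq:sizes}, the entries of the last column of $R_k$ lie between $\zeta_k$ and $4\zeta_k$, and $\|Z(R_k)-\wh V_k'\|_\infty=O(\zeta_k)$, while $\|Z(R_k)^{-1}\|_\infty=O(2^k)$. Thus $\wh V_k'Z(R_k)^{-1}=I+O(\eps^2)$. An exact step therefore doubles the last column, up to factors $1+O(\eps^2)$.

For the other columns, note that the elimination changes neither $\wh N_k'$ nor $\wh V_k'$, and that the upper right block of the computed $G$ is zero. The block $G'$ is obtained by $r$ levels of back substitution, with the pivots \eqref{eq:chainpivot}. These agree with the diagonal of the triangular matrix $Z(R_k)$ up to factors $1+O(\eps^2)$. Hence $G'$ is within $O(r\sigma\eps)$ of $Z(R_k)^{-1}\wh V_k'$ in $\dist$. The same bound follows for $\wh V_{k+1}'$ and $\wh N_{k+1}'$, and summing over the $r$ rows gives \eqref{eq:shadow}.

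Let $A^\sharp$ be the upper bidiagonal $r\times r$ matrix with superdiagonal entries $-\eta$ and row sums $2^{-k_*-2}\wh\bq_{k_*}$. Its exact initial state is within $O(r\eta)$ of $R_0$ in $\Dist$. The row sums of $A'=\eta(3I-J)$ are $\bq_0/4$, so by \eqref{eq:drift}
\begin{equation}\label{eq:sharp}
a^\sharp_{ii}\ge\eta+2\eta e^{\Delta}\ge3\eta\,e^{2\Delta/3},\qquad i=1,\ldots,r .
\end{equation}

\emph{The corner entry.} For an upper bidiagonal $r\times r$ matrix $H$ with positive diagonal and superdiagonal entries $-\eta$, the representation $H^{1/2}=\frac1\pi\int_0^\infty H(H+xI)^{-1}x^{-1/2}\,dx$ gives
\[
\chi(H):=-(H^{1/2})_{1r}=\frac{\eta^{r-1}}{\pi}\int_0^\infty\frac{\sqrt x\,dx}{\prod_{i=1}^r(x+h_{ii})}.
\]
This is decreasing in each $h_{ii}$ and homogeneous of degree $\frac32-r$ in the diagonal. By \eqref{eq:sharp}, for large $n$,
\[
\chi(A^\sharp)\le e^{-r\Delta/2}\chi(A').
\]

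Let $x_\ell$ be the modulus of the entry $(m+1,n)$ returned after $\ell$ steps. We use \eqref{eq:restart} for the last $2t$ steps before $\ell_*$, and \eqref{eq:lip2} with \eqref{eq:shadow} for the first $k_*$ steps. They show that $x_{\ell_*}$ is within $44t\varphi\eps+O(Lr^2\sigma\eps)$, in $\dist$, of the value produced by $\ell_*$ exact steps for $A^\sharp$. That value is at most $\chi(A^\sharp)$, since $N$ increases to its limit. Therefore
\[
\ln\frac{x_{\ell_*}}{\chi(A')}\le L\sigma\eps\Big(O(n)+O(r^2)-\frac{rn}{4000}\Big).
\]
The implied constants do not depend on $c_0$. Choosing $c_0$ small, we find an absolute constant $c_1>0$ such that, for large $n$,
\[
x_{\ell_*}\le e^{-c_1\varphi L\eps}\chi(A').
\]

For $\ell\le\ell_*$ we have $x_\ell\le x_{\ell_*}$. For $\ell>\ell_*$ we use Lemma~\ref{lem:stop}. The exact $\bw$ decreases with $k$, so \eqref{eq:rough} gives $\wh\bp_{\ell_*}\le2^{2-k_*}\ones=2^{t+2}\sqrt\eta\,\ones$. On the other hand,
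\[
\chi(A')=\Big|\binom{1/2}{r-1}\Big|\,3^{3/2-r}\sqrt\eta\ge4^{-n}\sqrt\eta .
\]
Since $\fl(x+y)\le x+2y$, it follows that
\[
x_\ell\le x_{\ell_*}+2^{t+3-2^t}\sqrt\eta\le x_{\ell_*}+\eps\,\chi(A').
\]

Finally, $\chi(A')$ is the modulus of the entry $(m+1,n)$ of $A^{1/2}$. By Remark~\ref{rem:cond}, it is within $5n\eps$ of that of $\wt A^{1/2}$. The last two corrections are negligible compared with $\varphi L\eps$, and (b) follows if $c$ is small enough.
\end{proof}

In the range \eqref{eq:range} we have $\log(nt4^L)=O(L)$, so Corollary~\ref{cor:total} matches Theorem~\ref{th:lower}. Among $n\times n$ inputs with condition number at most $\kappa=4^L$, and with the best stopping index for each input, the largest component-wise relative error of Algorithm~\ref{alg:cr} is
\[
\Theta(n^3\,\eps\log\kappa)\qquad\hbox{and}\qquad\Theta(n^2\log n\cdot\eps\log\kappa)
\]
for recursive and binary tree summation, respectively.

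\section{Conclusions}\label{sec:conc}

Rounding errors in the triplet version of CR accumulate at most linearly in the number of steps. This explains why the experiments of \cite{bimm} show no exponential growth. Linear growth does occur under rounding to nearest, already for $2\times2$ matrices, so the accuracy of the whole computation depends logarithmically on the condition number. In the range \eqref{eq:range} the dependence on the size is attained at the same time, and the bound can be improved only by a constant factor.

The lower bounds are asymptotic statements. Their constants have not been optimized, and they assume an unbounded exponent range. Theorem~\ref{th:lower} needs a precision that grows with $n$, so it does not cover the standard fixed formats. The worst case for large $n$ with a precision of order $\log n$ bits remains open, as does the case of moderate $\kappa$. The examples also depend on the order of the operations, and blocked versions of the GTH algorithm, such as those in \cite{toolbox}, would need a separate analysis.

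\begin{thebibliography}{99}

\bibitem{axy} A.~S. Alfa, J.~Xue, and Q.~Ye. Accurate computation of the smallest eigenvalue of a diagonally dominant M-matrix. \emph{Math. Comp.}, 71:217--236, 2002.

\bibitem{axy2} A.~S. Alfa, J.~Xue, and Q.~Ye. Entrywise perturbation theory for diagonally dominant M-matrices with applications. \emph{Numer. Math.}, 90:401--414, 2002.

\bibitem{bp} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, Philadelphia, 1994.

\bibitem{bimm} D.~A. Bini, B.~Iannazzo, B.~Meini, and J.~Meng. Component-wise accurate computation of the square root of an M-matrix. arXiv:2605.21679, 2026.

\bibitem{bimm2} D.~A. Bini, B.~Iannazzo, B.~Meini, and J.~Meng. Component-wise accurate fixed point iterations for computing the square root of a singular M-matrix. arXiv:2609.27520, 2026.

\bibitem{blas} J.~Demmel, G.~Henry, I.~Kozachenko, J.~Langou, X.~S. Li, J.~Riedy, and J.~Vanover. How to grade the accuracy of the BLAS. arXiv:2609.12307, 2026.

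\bibitem{gth} W.~K. Grassmann, M.~I. Taksar, and D.~P. Heyman. Regenerative analysis and steady state distributions for Markov chains. \emph{Oper. Res.}, 33:1107--1116, 1985.

\bibitem{higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, Philadelphia, 2002.

\bibitem{im} B.~Iannazzo and B.~Meini. The palindromic cyclic reduction and related algorithms. \emph{Calcolo}, 52:25--43, 2015.

\bibitem{toolbox} B.~Iannazzo, M.~Najafi Kalyani, and F.~Poloni. The mmatrix toolbox: componentwise accurate algorithms for M-matrices with triplet representation. arXiv:2607.05437, 2026.

\bibitem{meini} B.~Meini. The matrix square root from a new functional perspective: theoretical results and computational issues. \emph{SIAM J. Matrix Anal. Appl.}, 26:362--376, 2004.

\bibitem{np} G.~T. Nguyen and F.~Poloni. Componentwise accurate Brownian motion computations using Cyclic Reduction. arXiv:1605.01482, 2016.

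\bibitem{oc} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65:109--120, 1993.

\end{thebibliography}

\end{document}
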